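\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dc}{d_{\mathrm{cvx}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{variation}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\dr}{dr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}

\title{How Hard Are Convex Sets under Independence?\\
Near-Linear Sample Complexity of Uniform Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex subsets of $\R^d$ have infinite VC dimension when $d\ge2$. Their probabilities can nevertheless be estimated simultaneously from samples if the coordinates are independent. They are the leading example in the recent theory of uniform estimation in product spaces \cite{HMS26}, which places their sample complexity between $\Omega(d)$ and $O(d^2)$ at constant accuracy. We close this gap up to logarithmic factors. For every product distribution on $\R^d$, the product of the empirical marginals estimates the probabilities of all convex sets within $\eps$ from $d\cdot\mathrm{poly}(\log d,1/\eps)$ samples. Nothing is assumed about the marginals. The main ingredient is a bound on the mass near the boundary of a convex set that does not depend on how the values of the coordinates are spaced.
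\end{abstract}

\section{Introduction}
Under an arbitrary distribution, the probabilities of a family of events can be estimated uniformly only if the family has finite VC dimension. Under a product distribution, it is enough that the VC dimension be bounded on axis-parallel lines \cite{CD17,LM19,HMS26}. Holzman, Moran and Shlimovich \cite{HMS26} illustrate this with the convex sets, which meet every line in an interval. The resulting sample bound is quadratic in the number $d$ of coordinates, and their lower bound is linear. They ask for the optimal rates and for the properties of a family that govern them. We determine the dependence on $d$ for convex sets, up to logarithmic factors.

\paragraph{Examples of convex events with independent inputs}
Suppose that a planner chooses capacities in a network and then faces $d$ independent demands. The demand vectors that can be served form a convex set, possibly with exponentially many facets, and its probability is the reliability of the plan. Or suppose that a seller offers a menu of lotteries to an additive buyer with independent values for $d$ items. The values for which a given entry is a best choice form a convex set, however long the menu is. In both cases the set is chosen after the data have been seen, so one wants an estimate that is accurate for all convex sets at once.

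\paragraph{Contribution of this paper}
The quadratic bound comes from replacing the marginals by their estimates one at a time and adding up $d$ errors of order $m^{-1/2}$, where $m$ is the sample size. For marginals supported on $k$ points, the errors add in squares and $O(dk)$ samples suffice \cite{GHTZ21}. That argument learns the distribution in total variation, which is impossible for general marginals. This leaves the following question.
\begin{center}
\emph{With arbitrary independent coordinates, is the sample complexity\\
of convex sets closer to $d$ or to $d^2$?}
\end{center}
We prove in Section~\ref{sec:main} that it is $d$, up to a factor polynomial in $\log d$ and $1/\eps$. The degree of our polynomial is a very large absolute constant, and we do not determine the optimal dependence on $\eps$.

\section{Uniform Estimation of Convex Sets}
Let $P=P_1\times\dots\times P_d$ be a product of Borel probability measures on $\R$. We see $m$ independent samples from $P$. Let $\hat P_j$ be the empirical distribution of their $j$th coordinates. Following \cite{GHTZ21}, we call $\hat P=\hat P_1\times\dots\times\hat P_d$ the \emph{product empirical distribution}. We measure its error by
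\[
\dc(P,\hat P)=\sup\{|P(A)-\hat P(A)|:\ A\subseteq\R^d\text{ convex and Borel}\}.
\]
It suffices to consider compact $A$, by inner regularity and because the convex hull of a compact set is compact. Integrating over level sets gives the following fact.

\begin{fact}\label{fact:loss}
If $\dc(P,\hat P)\le\eps$, then $|\E_P\ell-\E_{\hat P}\ell|\le\eps$ for every Borel function $\ell:\R^d\to[0,1]$ with convex sublevel sets.
\end{fact}

\subsection{Quadratic upper bound from axis-parallel lines}
Replacing $P_j$ by $\hat P_j$ changes the probability of a convex set by at most $\sup_Y|P_j(Y)-\hat P_j(Y)|$, where $Y$ ranges over intervals. Summing over $j$ shows that $O(d^2\eps^{-2}\log(1/\delta))$ samples give $\dc(P,\hat P)\le\eps$ with probability $1-\delta$. This hybrid argument is due to Cai and Daskalakis \cite{CD17}. See \cite{LM19,HMS26} for general versions, and \cite{HY22} for related reductions of convex sets to grids of quantiles. It is the best previous bound that we know of.

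\subsection{Linear lower bound from the Boolean cube}\label{sec:lower}
Every subset of $\{0,1\}^d$ is the intersection of the cube with a convex set. Estimating the probabilities of all such subsets under product distributions takes $\Omega(d)$ samples at small constant accuracy, whatever the estimator \cite{HMS26}. The cube also gives the standard reason to avoid the ordinary empirical distribution. Under the uniform distribution, the convex hull of the sample has empirical probability $1$ and true probability at most $m2^{-d}$.

\section{Near-Linear Sample Complexity of Convex Sets}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $P$ be any product distribution on $\R^d$ and let $\eps,\delta\in(0,1/2]$. If
\[
m\ \ge\ d\,\Big(\frac{\ln(3d)}{\eps}\Big)^{C}\ln\frac1\delta,
\]
then $\dc(P,\hat P)\le\eps$ with probability at least $1-\delta$.
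\end{theorem}

\noindent\textbf{Remark 1.} By Section~\ref{sec:lower}, the sample complexity is therefore $\tilde\Theta(d)$ for all small fixed $\eps$ and $\delta$. The marginals may be different, atomic, singular or heavy-tailed.

\medskip
\noindent\textbf{Remark 2.} Consider any hypothesis class whose losses lie in $[0,1]$ and are quasi-convex in the data. By Fact~\ref{fact:loss}, minimizing the risk under $\hat P$ is $2\eps$-optimal with the same number of samples.

\medskip
We first explain the idea. Cut each marginal into a few quantile cells. The masses of the cells are easy to learn, so the difficulty is the error inside them. Its effect on the mean of a function $u:\R^d\to[0,1]$ is at most about $m^{-1/2}$ times the sum of the total variations of the functions $f_j(z)=\E[u(X)\mid X_j=z]$. The variances of the $f_j$ sum to at most $1/4$. If the $f_j$ were convex, their variations on suitable cells would be bounded by their standard deviations, and the sum would be about $\sqrt d$ in place of $d$.

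To make the $f_j$ nearly convex, we soften the indicator of the complement of $A$, using only supporting hyperplanes with about $\sqrt d$ effective coordinates. We must then show that most points outside $A$ are well separated by such a hyperplane. From an exceptional point, a short random walk often moves away and never returns. The walk barely changes the distribution, so exceptional points are rare.

Smoothing a convex set and paying for a boundary layer is a standard method in Gaussian approximation \cite{Ben03}, where the layer is controlled by the surface area bounds of \cite{Bal93,Naz03}. Black, Blais and Harms \cite{BBH24} used fluctuations of random walks to bound the boundary of convex sets in $\{-1,0,1\}^d$. Their walk has symmetric steps. For us, the steps available in the two directions may have arbitrary ratios, different in each coordinate. We handle this by sorting the coordinates by ratio and by an induction over steps of increasing length.

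\subsection{Proof of Theorem~\ref{thm:main}}
We write $\lesssim$ for inequality up to an absolute constant. Let $T_j:(0,1)\to\R$ be the quantile function of $P_j$ and let $T=(T_1,\dots,T_d)$. Then $P$ is the image under $T$ of the uniform distribution. We may take $\hat P$ to be the image of $\prod_j\nu_j$, where $\nu_j$ is the empirical distribution of $m$ uniform points of $(0,1)$.

Fix a coordinate $j$ and an integer $s\ge1$. A \emph{cell} is a dyadic subinterval of $(0,1)$. The \emph{values} of a set $I\subseteq(0,1)$ are the elements of $T_j(I)$. The notations $\diam$ and $\dist$ always refer to values, while \emph{length} means Lebesgue measure in $(0,1)$.

Call a cell $I$ \emph{good} if there are other cells of the same length, all distinct, namely one or two \emph{guards} and cells $Z_{-1},Z_1,\dots,Z_s$, with these properties.
\begin{enumerate}
\item[(a)] Either there are two guards, on opposite sides of $I$ and each at distance at least $\diam I$ from it; in this case put $I^*=I$. Or there is one guard, outside $I^*$ and at distance at least $d\cdot\diam I^*$ from it, where $I^*$ is the union of $I$ and its two neighbors.
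\item[(b)] For every value $g$ of a guard and all values $z_l$ of $Z_l$, the sequence $z_{-1},g,z_1,\dots,z_s$ is monotone and its consecutive distances are nondecreasing. All values of $I^*$ lie within $2|g-z_{-1}|$ of $g$. If there are two guards, so do all values of both guards.
\end{enumerate}
All other cells are \emph{bad}. The first lemma, proved in Appendix~\ref{app:cells}, says that there are few of them.

\begin{lemma}\label{lem:cells}
In each coordinate and for each length, there are at most $N$ bad cells, for an integer $N\lesssim64^s(s+\ln d)^2$.
\end{lemma}

The second lemma, proved in Section~\ref{sec:exchange}, lets us modify one good cell in every coordinate at once.

\begin{lemma}\label{lem:exchange}
Let $\mu,\mu'$ be product distributions on $(0,1)^d$ whose marginals give mass $\rho$ to every cell of length $\rho$. Suppose that for each $j$, either $\mu_j=\mu'_j$, or they agree outside a good cell $I_j$ of length $\rho$ and differ by at most $\kappa$ on every interval. Then for every $L\ge1$ their images under $T$ satisfy
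\[
\dc(T\mu,T\mu')\ \lesssim\ 128^{-s}+\frac sL+L^{-c_0/2}+\frac{\kappa L\sqrt{\rho d+1}}{\rho},
\]
where $c_0>0$ is an absolute constant.
\end{lemma}

Let $\rho_0=2^{-k}$ be the largest power of two that is at most $\eps/(4dN)$. In each coordinate, start from $(0,1)$ and keep halving bad cells until they have length $\rho_0$. This gives a deterministic partition into \emph{pieces}. There are at most $2N$ good pieces of each length and at most $N$ bad pieces, so at most $3Nk$ pieces in all.

Put $H=\ln(8d/(\rho_0\delta))$ and $\tau=4\sqrt{H/m}$, and suppose $m\rho_0\ge12H$. Consider a cell of length $\rho\ge\rho_0$. By the Chernoff bound, its number $m'$ of sample points is within $\sqrt{3m\rho H}\le m\rho/2$ of $m\rho$, except with probability $2e^{-H}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90}, the empirical distribution function of these points is within $\sqrt{H/(2m')}$ of the uniform one on the cell, except with probability $2e^{-H}$. So with probability at least $1-\delta$, all these cells contain sample points and, for every $j$,
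\begin{equation}\label{eq:sample}
\big|\nu_j(Y)-|Y|\big|\le\tau\sqrt\rho\quad\text{for every interval $Y$ inside a cell of length $\rho\ge\rho_0$.}
\end{equation}
Assume this event.

Obtain $\bar\nu_j$ from $\nu_j$ by rescaling it on each piece $I$ to have mass $|I|$. By \eqref{eq:sample}, $\chi^2(\nu_j\|\bar\nu_j)\le3Nk\tau^2$. Relative entropy is at most $\chi^2$ and is additive over products. Pinsker's inequality therefore bounds the total variation distance between $\prod\nu_j$ and $\prod\bar\nu_j$ by $\tau\sqrt{3dNk}$. Next obtain $\tilde\nu_j$ from $\bar\nu_j$ by making it uniform on the bad pieces. This changes the product by at most $dN\rho_0\le\eps/4$ in total variation.

Now pass from the uniform distribution to $\prod\tilde\nu_j$ by replacing good pieces, shortest first. Each step replaces at most one piece per coordinate, all of the same length $\rho$, and $2Nk$ steps suffice. A cell of length $\rho$ is either a union of pieces or lies inside a longer piece that has not yet been changed. So it has mass $\rho$, and Lemma~\ref{lem:exchange} applies with $\kappa=2\tau\sqrt\rho$. Altogether,
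\begin{equation}\label{eq:total}
\dc(P,\hat P)\le\frac\eps4+O(Nk)\Big(128^{-s}+\frac sL+L^{-c_0/2}+\tau L\sqrt{d+1/\rho_0}\Big).
\end{equation}

Let $Q=\ln(3d)/\eps\ge2$. Since $Nk\lesssim64^s(s+\ln(d/\eps))^3$, some $s=O(\ln Q)$ makes the contribution of $128^{-s}$ at most $\eps/4$. Then $Nk\le Q^{O(1)}$ and $1/\rho_0\le dQ^{O(1)}$. Some $L=Q^{O(1)}$ makes the next two terms contribute at most $\eps/4$. Finally, if $m\ge dQ^C\ln(1/\delta)$ with $C$ large, then $m\rho_0\ge12H$ and the last term contributes at most $\eps/4$. \qed

\subsection{Proof of Lemma~\ref{lem:exchange}}\label{sec:exchange}
We begin by stating the boundary estimate. For a finite real sequence $b=(b_j)$, let $\beta_j$ be $b_j$ clipped to $[-1,1]$, and define
\[
\sq(b)=\sum_j\beta_j^2,\qquad \dr(b)=\max_{t\ge0}\Big(-\sum_{j\le t}\beta_j\Big),\qquad \cost(b)=\sq(b)+\dr(b).
\]
The maximum includes the empty sum.

A \emph{ladder of depth $s\ge0$} is a strictly monotone sequence $z(-1),z(0),\dots,z(s)$ whose consecutive distances are nondecreasing. An \emph{instance of depth $s$ and size $n\ge1$} consists of at most $n$ ordered coordinates, a ladder $z_j$ for each, and a nonempty compact convex set $A$ in these coordinates. Write $h(a)=\max_{x\in A}a\cdot x$, and call $a\cdot x-h(a)$ the \emph{margin} of $a$ at $x$.

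Give the coordinates independent uniform \emph{labels} $\omega_j\in\{0,0',1,1',\dots,s,s'\}$. Put $x_j(\omega)=z_j(l)$ if $\omega_j=l$, and $x_j(\omega)=z_j(l-1)$ if $\omega_j=l'$. Let
\[
J(\omega)=\{j:\omega_j=0\},\qquad e_j=z_j(-1)-z_j(0),\qquad \cost(a,\omega)=\cost\big((a_je_j)_{j\in J(\omega)}\big).
\]
If $x(\omega)\notin A$, let $\Phi(\omega)$ be the infimum of $\cost(a,\omega)$ over all $a$ with margin at least $1$ at $x(\omega)$. If $x(\omega)\in A$, let $\Phi(\omega)=0$. The following lemma is proved in Appendix~\ref{app:layer}.

\begin{lemma}\label{lem:layer}
There are absolute constants $c_0,C_0>0$ such that every instance of depth $s$ and size $n$ satisfies, for all $\lambda>0$,
\[
\Pr[\Phi>\lambda\sqrt n]\le128^{-s}+C_0\lambda^{-c_0}.
\]
\end{lemma}

We return to Lemma~\ref{lem:exchange}. If $\diam I_j=0$, we may replace $\mu'_j$ by $\mu_j$ without changing $T\mu'$. So assume $\diam I_j>0$ for each modified coordinate. The sequences in (b) are then ladders. Fix a nonempty compact convex set $A\subseteq\R^d$ with support function $h$.

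\paragraph{A soft indicator.}
We attach a random \emph{width} $w_j\ge0$ to each coordinate. In a modified coordinate, a point of a guard is \emph{tagged} with probability $1/2$ if there is one guard, and $1/4$ if there are two. The tagged mass is thus $\rho/2$. A tagged point of value $g$ gets width $w(g)=\dist(g,Z_{-1})$. All other points get width $0$. For integers $D\ge1$ define
\[
F_D(x,w)=\sup\Big\{a\cdot x-h(a):\ \sum_j\min(1,a_j^2w_j^2)<D\Big\}\in[0,\infty].
\]
This function is convex in $x$, nondecreasing in $D$, and zero on $A$. Put $D_0=\lceil L\sqrt{\rho d+1}\,\rceil$ and
\[
u(x,w)=\frac1{D_0}\sum_{D=D_0}^{2D_0-1}\theta\big(F_D(x,w)\big),\qquad \theta(t)=1-(1-t)_+^2 .
\]
We claim that under both $\mu$ and $\mu'$,
\begin{equation}\label{eq:close}
\E\big|u-\mathbf 1[x\notin A]\big|\le\Pr[x\notin A,\ F_{D_0}<1]\ \lesssim\ 128^{-s}+s/L+L^{-c_0/2}.
\end{equation}

To see this, generate each modified coordinate as follows. With probability $(s+1)\rho$ it \emph{participates}. In that case we draw $z(0)$ from the union of the guards and $z(l)$ from $Z_l$ for $l\ne0$, using the conditional distributions, and choose a uniform label. The label determines the value, and label $0$ means tagged. Each label has mass $\rho/2$, and at most two labels use any cell. The unused mass is therefore a nonnegative measure, from which we draw the coordinate, untagged, if it does not participate.

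By Markov's inequality, at most $n=L(\rho d+1)$ coordinates participate, except with probability $(s+1)/L$. Condition on the participants, their ladders, and the values of all other coordinates. If the corresponding slice of $A$ is nonempty, we obtain an instance of depth $s$. By the minimax theorem, a functional on the participants extends to $\R^d$ with margin for $A$ arbitrarily close to its margin for the slice. The added coordinates have width zero, and a tagged coordinate has $w_j\le|e_j|$. So $x\notin A$ and $\Phi<D_0$ imply $F_{D_0}\ge1$. If the slice is empty, a functional on the other coordinates separates $x$ from $A$, and $F_{D_0}=\infty$. As $D_0\ge\sqrt{Ln}$, Lemma~\ref{lem:layer} gives \eqref{eq:close}.

\paragraph{Interpolation.}
For $t\in[0,1]$, consider the product of the marginals $(1-t)\mu_j+t\mu'_j$, with widths as above. For real $z$, let $f_j(z)$ be the mean of $u$ when $(x_j,w_j)$ is set to $(z,0)$. Points of $I_j$ are never tagged. Differentiating and then integrating by parts gives
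\[
\Big|\frac{d}{dt}\E u\Big|=\Big|\sum_j\int_{I_j}f_j\circ T_j\;d(\mu'_j-\mu_j)\Big|\le\kappa\sum_j\var(f_j;I_j).
\]
Here the sums run over the modified coordinates, and $\var(f_j;I_j)$ is the total variation of $f_j$ on the values of $I_j$. In view of \eqref{eq:close}, it remains to prove, for every $t$, that
\begin{equation}\label{eq:variation}
\sum_j\var(f_j;I_j)\lesssim D_0/\rho .
\end{equation}

\paragraph{Two bounds summed over the coordinates.}
Let $v_j$ be the variance of $\E[u\mid x_j,w_j]$. By independence, $\sum_jv_j\le1/4$. The untagged part of any cell of length $\rho$ has mass at least $\rho/2$. So if $z$ is the value of a random point of such a cell, then $\E|f_j(z)-\E u|\le\alpha_j:=\sqrt{2v_j/\rho}$. Moreover,
\begin{equation}\label{eq:bessel}
\sum_j\alpha_j\le\sqrt{d/\rho}\le D_0/\rho .
\end{equation}

For the second bound, let a bar denote truncation from above at $3$. Let $\Delta_j^D(x,w)$ be the supremum of the decrease in $\bar F_D(x,w)$ caused by moving $x_j$ by at most $2w_j$, with $w$ fixed. If $a$ is allowed in $F_D$ and its margin is at least $\bar F_D(x,w)-\eta$, then $\Delta_j^D\le\eta+3\min(1,|a_j|w_j)$ for every $j$. Letting $\eta\to0$ gives
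\begin{equation}\label{eq:drops}
\sum_j(\Delta_j^D)^2\le9D .
\end{equation}

Fix a modified coordinate $j$, one value from each of its guards, and the values and widths of all other coordinates. Let $K$ be the smallest closed interval containing the chosen guard values and the values of $I_j^*$. Let $\varphi_D(z)$ be $F_D$ at $(x_j,w_j)=(z,0)$. For a chosen guard value $g$, let $\varphi_D^g(z)$ be $F_D$ at $(z,w(g))$, and put
\[
\sigma_D(g)=\bar\varphi_D(g)-\inf_K\bar\varphi_D .
\]
One coordinate contributes at most $1$ to the constraint defining $F_D$, so $\varphi^g_D\le\varphi_D\le\varphi^g_{D+1}$. By (b), $K$ lies within $2w(g)$ of $g$. Hence
\[
\sigma_D(g)\le\Delta_j^{D+1}+\Big(\inf_K\bar\varphi^g_{D+1}-\inf_K\bar\varphi^g_D\Big),
\]
where $\Delta_j^{D+1}$ is evaluated at $(x_j,w_j)=(g,w(g))$. The bracketed terms are nonnegative and sum to at most $3$ over $D$.

Let $\sigma$ be the largest $\sigma_D(g)$ among the chosen guard values. Let $S_j$ be the mean of $\sigma^2$ over $D\in\{D_0,\dots,2D_0-1\}$, the other coordinates, and random guard values. Each guard has tagged mass at least $\rho/4$, so \eqref{eq:drops} yields
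\begin{equation}\label{eq:S}
\sum_jS_j\lesssim\frac{D_0}\rho+\frac d{D_0}\lesssim\frac{D_0}\rho .
\end{equation}
By \eqref{eq:bessel} and \eqref{eq:S}, the bound \eqref{eq:variation} follows once we show
\begin{equation}\label{eq:one}
\var(f_j;I_j)\lesssim\alpha_j+S_j+1/d .
\end{equation}
Write $\varphi=\varphi_D$ and $\varphi_*=\inf_K\varphi$.

\paragraph{Two guards.}
Here $K=[g_-,g_+]$, and by convexity $\sigma$ is the oscillation of $\bar\varphi$ on $K$. On $K$ we can write $\theta(\varphi)=\psi+\zeta$, where $\psi$ is convex, $|\zeta|\le\sigma^2$, and $\zeta$ has variation at most $2\sigma^2$. Indeed, take $\psi=1$ if $\varphi_*\ge1$. Otherwise take $\psi=0$ if $\sigma>1$, and
\[
\psi=\theta(\varphi_*)+\theta'(\varphi_*)(\varphi-\varphi_*)\qquad\text{if }\sigma\le1 .
\]
In each case $\zeta$ has constant sign and is a monotone function of the convex function $\varphi$. In the last case $|\zeta|\le\sigma^2$ because $\theta'$ is $2$-Lipschitz.

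Averaging over $D$ and the other coordinates gives a decomposition $f_j=\psi+\zeta$ of the same kind, with $\sigma^2$ replaced by its mean. Let $z_0$ be any value of $I_j$. Since the guards are at distance at least $\diam I_j$, convexity gives
\[
|\psi(z)-\psi(z_0)|\le|\psi(g_-)-\psi(z_0)|+|\psi(g_+)-\psi(z_0)|
\]
for every value $z$ of $I_j$. The variation of a convex function is at most twice its oscillation. Thus $\var(f_j;I_j)$ is at most a constant times the sum of $|f_j(g_-)-f_j(z_0)|$, $|f_j(g_+)-f_j(z_0)|$ and the mean of $\sigma^2$. Averaging over $g_-$, $g_+$ and $z_0$ proves \eqref{eq:one}.

\paragraph{One guard.}
By symmetry, assume that the guard is on the right. We claim that the upward variation of $\theta(\varphi)$ on the values of $I_j^*$ is at most $\sigma^2+6/d$. It is always at most $1$, and it is zero if $\varphi_*\ge1$. If $\varphi_*<1$ and $\varphi(g)\ge3$, then $\sigma\ge2$. If $\varphi(g)<3$, then by convexity and (a), the slopes of $\varphi$ there are at most $3/(d\cdot\diam I_j^*)$, and $\theta$ is $2$-Lipschitz. This proves the claim.

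The upward variation of $f_j$ on $I_j^*$ is therefore at most $S_j+6/d$. For values $z_-,z_+$ of the two neighbors of $I_j$, we get
\[
\var(f_j;I_j)\le2(S_j+6/d)+|f_j(z_-)-f_j(z_+)| .
\]
Averaging over $z_-$ and $z_+$ proves \eqref{eq:one}, and with it the lemma. \qed

\section{Conclusion and Future Directions}
When the coordinates are independent, a number of samples nearly linear in the dimension suffices to estimate the probabilities of all convex sets. The estimator is the product of the empirical marginals, with no smoothing or tuning.

Our exponent $C$ is large because the exponent $c_0$ in Lemma~\ref{lem:layer} is small. For very small $\eps$, the bound $O(d^2/\eps^2)$ is still the better one. We conjecture that $\tilde O(d/\eps^2)$ samples suffice at all accuracies. It would also be interesting to extend the theorem to weakly dependent coordinates.

\appendix
\section*{Appendix}

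\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}
All intervals in this proof are unions of cells of the given length and have bounded values. A \emph{chain} is a sequence of disjoint intervals $Y_1,Y_2,\dots$, listed from left to right or from right to left, such that
\[
\dist(Y_t,Y_{t+1})\ge\diam(Y_1\cup\dots\cup Y_t)\qquad\text{for all }t.
\]
We use two Ramsey-type observations.

\emph{(i) Among $4r+2$ disjoint intervals, either $r$ form a chain, or one of the inner $4r$ is flanked.} Here \emph{flanked} means that its distances from the first and the last interval are both at least its diameter. Suppose none is flanked. Then $2r$ of them are too close to the same end, say the left. Put the origin at the supremum of the values of the first interval, and let $[p_t,q_t]$ be the closed convex hulls of the values of these $2r$ intervals, in order. Then $q_t>2p_t\ge0$, so $p_{t+2}\ge q_{t+1}>2p_{t+1}\ge2q_t$. Taking every second one gives a chain.

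\emph{(ii) Among $64^{s+1}$ disjoint intervals, $s+1$ form a chain.} Choose one value from each and list them in order. Split the list into two halves, keep a half with the smaller diameter, and record the outermost point of the other half. The distance from the recorded point to the kept half is at least the diameter of that half. Repeat $6(s+1)$ times. At least $3(s+1)$ points are recorded on the same side. In reverse order of recording, they form a monotone sequence with $|y_{t+1}-y_t|\ge|y_t-y_1|$. The values of the interval of $y_{3t-1}$ lie between $y_{3t-2}$ and $y_{3t}$. So the intervals of $y_2,y_5,y_8,\dots$ form a chain.

Let $t_0=\lceil\log_2d\rceil+2$, $r=t_0+s$, $b=4r+2$ and $N=4b^264^{s+1}$. Suppose there are more than $N$ bad cells. Ignore the two cells at each end of $(0,1)$, take every third remaining bad cell, and join it to its neighbors. This gives $b^264^{s+1}$ disjoint \emph{triples}, each with a bad middle cell.

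There is no chain $Y_1,\dots,Y_r$ in which $Y_1$ contains a triple $I^*$. Indeed, the diameters of the initial unions of a chain at least double at each step, so $\dist(I^*,Y_{t_0})\ge d\cdot\diam I^*$. Take a guard in $Y_{t_0}$, take $Z_l$ in $Y_{t_0+l}$, and let $Z_{-1}$ be an outer cell of $I^*$. Then (a) and (b) hold, and the middle cell of $I^*$ would be good.

Group the triples into runs of $b$, and call the smallest interval containing a run a \emph{block}. Group the blocks into \emph{superblocks} in the same way. By (i), every block contains a triple flanked within that block, and every superblock contains a block flanked within that superblock. By (ii), there is a chain $Y_1,\dots,Y_{s+1}$ of superblocks.

In $Y_1$ take a flanked block, and in it a flanked triple with middle cell $I$. Choose a guard in each of the two flanking triples. Choose $Z_{-1}$ in the flanking block on the side away from $Y_2$, and $Z_l$ in $Y_{l+1}$. Then (a) holds. The distance $|g-z_{-1}|$ is at least the diameter of the flanked block and at most $\diam Y_1$, so (b) holds too. Thus $I$ is good, a contradiction. \qed

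\section{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

\subsection{Random subsequences}
Fix a finite real sequence $b$, and \emph{mark} each term independently with probability $q\le1/2$. A sequence of small cost rarely produces a substantial descent.

\begin{lemma}\label{lem:descent}
Read the marked terms in index order, or in uniformly random order. The probability that some partial sum is below $-1/2$ is at most $64q\cost(b)$.
\end{lemma}
\begin{proof}
We may assume $q\dr(b)\le1/4$. A term with $|b_j|>1$ is marked with probability at most $q\sq(b)$, and otherwise we may replace $b$ by $\beta$. In index order, the partial sums have means at least $-1/4$ and variances at most $q\sq(b)$. Kolmogorov's inequality bounds the probability of a deviation of $1/4$ by $16q\sq(b)$.

For the random order, take independent uniform times $t_j\in[0,1]$ and consider $\sum_j\beta_j\mathbf 1[t_j\le t]$ for $t\le q$. Its mean is at least $-1/4$. Its deviation from the mean, divided by $1-t$, is a martingale with final variance at most $2q\sq(b)$. Doob's inequality gives the bound $32q\sq(b)$.
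\end{proof}

A sequence of large cost produces lasting ascents. For a sequence $c_1,\dots,c_r$ with partial sums $W_0=0,W_1,\dots,W_r$, define
\[
h_i=\Big(\min_{t\ge i}W_t-W_{i-1}\Big)_+=\min_{t\ge i}W_t-\min_{t\ge i-1}W_t,\qquad \gain(c)=\sum_i\min(1,h_i).
\]
Then $h_i\le(c_i)_+$ and
\begin{equation}\label{eq:telescope}
\sum_ih_i=W_r-\min_{t\ge0}W_t .
\end{equation}
We need four properties. The last is a form of the cyclic-shift argument of fluctuation theory \cite{Spi56}.
\begin{enumerate}
\item[(G1)] If all terms are at most $1$, the gain is at least the sum of any final segment. This follows from \eqref{eq:telescope}.
\item[(G2)] If the gain is at most $G$, then at most $G$ terms can be deleted so that the rest sum to at most $G$. Delete those with $h_i\ge1$ and use \eqref{eq:telescope}.
\item[(G3)] If $R_1\ge\dots\ge R_r\ge1$, then $\gain((R_ic_i))\ge\gain(c)$. If all partial sums starting at $i$ are at least $h_i>0$, summation by parts shows that the weighted ones are at least $R_ih_i$.
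\item[(G4)] If $W_r\ge1$, the values of $\min(1,h_1)$ for the $r$ cyclic shifts of $c$ sum to at least $1$. Extend $c$ periodically and put $M_i=\inf_{t\ge i}W_t$. The shift starting at $i$ has $h_1=M_i-M_{i-1}$, and $M_r-M_0=W_r$.
\end{enumerate}

Let $\gamma_1(q)$ and $\gamma_2(q)$ be the expected gains of the marked terms of $b$ in index order and in uniformly random order. Let $\gamma_3(q)$ be the expected gain of the marked terms of $-b$ in an arbitrary fixed order. Put $\Gamma=4800$.

\begin{lemma}\label{lem:gain}
There are absolute constants $1\le\Lambda_0<\Lambda_1$ with the following property. Suppose $\cost(b)\ge D\ge2\Lambda_1$, and draw $q\in[\Lambda_0/D,\Lambda_1/D]$ with $\ln q$ uniform. Then $\max_i\gamma_i(q)\ge\Gamma$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $\Sigma_p$ be the sum of the terms marked at rate $p$, and let $k=4\Gamma$. Esseen's inequality \cite{Ess68} states that a sum of independent variables $X_j$ lies in a given interval of length $1$ with probability $\lesssim(\sum_j\E\min(1,(X_j-X_j')^2))^{-1/2}$, where $X_j'$ is an independent copy of $X_j$. Hence there is a constant $\Lambda\ge1$ such that
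\begin{equation}\label{eq:esseen}
q\sq(b)>\Lambda\quad\Longrightarrow\quad\Pr\big[\Sigma_{q/k}\in[-\tfrac12,1]\big]\le\frac1{8k}.
\end{equation}

Suppose first that $q\sq(b)\le\Lambda$, so that $q\dr(b)\ge\Lambda_0-\Lambda$. With probability at least $e^{-2\Lambda}$, no term with $|b_j|>1$ is marked. Independently, with probability at least $3/4$, every partial sum of the other marked terms is within $2\sqrt\Lambda$ of its mean. On both events, the sum of the marked terms up to any index $t$ is within $3\Lambda$ of $q\sum_{j\le t}\beta_j$. Now either $\sum_j\beta_j\le-\dr(b)/2$, or some final segment of $\beta$ has sum at least $\dr(b)/2$. By (G1),
\[
\max(\gamma_1(q),\gamma_3(q))\ge\tfrac34e^{-2\Lambda}\big((\Lambda_0-\Lambda)/2-6\Lambda\big).
\]
Choose $\Lambda_0$ so that this is at least $\Gamma$.

Let $E$ be the set of rates in the given range with $\gamma_1(q),\gamma_3(q)<\Gamma$. For $q\in E$, we have just shown that \eqref{eq:esseen} applies. By Markov's inequality and (G2), with probability at least $1/2$ we can delete at most $2\Gamma$ marked terms of $b$ so that the rest sum to at least $-2\Gamma$. Color the marked terms independently and uniformly with $k$ colors. By symmetry, the undeleted terms of the first color sum to at least $-1/2$ with probability at least $1/k$. Independently, no deleted term has that color with probability at least $1/2$. The first color is a sample at rate $q/k$, so $\Pr[\Sigma_{q/k}\ge-1/2]\ge1/(4k)$. Therefore
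\begin{equation}\label{eq:positive}
\Pr[\Sigma_{q/k}\ge1]\ge\frac1{8k}\qquad(q\in E).
\end{equation}

Let $\phi_t$ be the probability that $t$ terms of $b$ chosen without replacement sum to at least $1$, and let $r_p$ be the number of terms marked at rate $p$. In the random order, apply (G4) to the last $t$ marked terms, for each $t$. Since $\frac{d}{dp}\Pr[r_p\ge t]=\frac tp\Pr[r_p=t]$, we obtain
\[
\gamma_2(q)\ge\sum_{t\ge1}\Pr[r_q\ge t]\frac{\phi_t}t=\int_0^q\Pr[\Sigma_p\ge1]\frac{dp}p\ge\frac1{8k}\int_{E\cap(0,q]}\frac{dp}p ,
\]
using \eqref{eq:positive} in the last step. So the rates $q\in E$ with $\gamma_2(q)<\Gamma$ have measure at most $8k\Gamma$ under $dq/q$. Take $\ln(\Lambda_1/\Lambda_0)=16k\Gamma$.
\end{proof}

\subsection{A recursion in the depth}
Fix $n$. Let $\pi_s(\lambda)$ be the supremum of $\Pr[\Phi>\lambda\sqrt n]$ over all instances of depth $s$ and size $n$, and put
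\[
\Pi_s(\lambda)=\int_0^1\pi_s\Big(\frac{t\lambda}{64\Lambda_1}\Big)\,dt .
\]
We will show that for $s\ge1$ and $\lambda$ above an absolute constant,
\begin{equation}\label{eq:recursion}
\pi_s(3\lambda)\le\frac{\Pi_s(\lambda)+\Pi_{s-1}(\lambda)}{200}+O(1/\lambda).
\end{equation}
Fix an instance of depth $s$. Put $D=\lambda\sqrt n$ and let $q\in[\Lambda_0/D,\Lambda_1/D]$. Integrating the tail of $\Phi$ gives
\begin{equation}\label{eq:tail}
\E\min(1,64q\Phi)\le\Pi_s(\lambda).
\end{equation}
The clipped value of $4b_j$ differs from $4\beta_j$ by at most $4\beta_j^2$, so we also have
\begin{equation}\label{eq:scale}
\cost(4a,\omega)\le20\cost(a,\omega).
\end{equation}

\paragraph{A potential.}
Let $n_0=\E|J(\omega)|$. Call $\omega$ \emph{balanced} if $||J(\omega)|-n_0|\le D/2$. This fails with probability $O(\lambda^{-2})$. Call $a$ \emph{feasible} at $\omega$ if
\begin{equation}\label{eq:feasible}
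\cost(a,\omega)+|J(\omega)|-n_0\le2D .
\end{equation}
Removing an element from $J$ does not increase the left side, and adding one increases it by at most $3$. Let $U(\omega)$ be the supremum of the margins at $x(\omega)$ of the feasible $a$, clipped to $[0,2]$, with $U=0$ if none is feasible. Then $U(\omega)=0$ when $x(\omega)\in A$.

Let $B$ be the set of balanced $\omega$ with $\Phi(\omega)>3D$. At $\omega\in B$, every feasible $a$ has margin less than $1$, and a small multiple of a separating functional is feasible. So $0<U(\omega)\le1$. By continuity, any feasible $a$ with positive margin can be scaled up until \eqref{eq:feasible} is tight. For each $\omega\in B$ we can therefore fix a feasible $a^\omega$ with
\begin{equation}\label{eq:facet}
\cost(a^\omega,\omega)\ge D\qquad\text{and margin at least }U(\omega)-\frac1{n\lambda}.
\end{equation}

\paragraph{Three sweeps.}
Write $z_j(1)-z_j(0)=-R_je_j$, so that $R_j\ge1$. A \emph{sweep} has a target label and an order of the coordinates:
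\begin{enumerate}
\item target $0'$, index order;
\item target $0'$, uniformly random order;
\item target $1$, order of nonincreasing $R_j$.
\end{enumerate}
Put $\xi=q/(1-q)$. Independently, each coordinate is \emph{marked} with probability $\xi/(2s+2+\xi)$, and otherwise receives a permanent uniform label. A marked coordinate has label $0$ until its turn and the target label afterwards. This defines a path from $\omega^{\rm start}$ to $\omega^{\rm end}$, along which $J$ shrinks.

Condition on the order and on the state after $t$ turns. The unprocessed coordinates with label $0$, and the processed coordinates with the target label, are then marked independently with probability $q$. Let $N_t(\omega)$ count the coordinates of these two kinds. If there are $n'\le n$ coordinates, the state after $t$ turns has density
\[
\mathcal L_t(\omega)=(1+\xi)^{N_t(\omega)}\Big(1+\frac{\xi}{2s+2}\Big)^{-n'}
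\]
with respect to the uniform distribution. Its second moment is at most $(1+\xi^2)^n$, and $\xi\sqrt n=O(1/\lambda)$. So each state is within $O(1/\lambda)$ of uniform in total variation. Also,
\[
\ln\mathcal L_t\ge\xi(N_t-n_0)-n\xi^2/2 .
\]
For uniform $\omega$, the difference $N_t-n_0$ is a prefix sum of independent centered indicators plus a suffix sum of such indicators. By Kolmogorov's inequality, the event $\mathcal G=\{\min_t\mathcal L_t(\omega)\ge1/2\}$ has probability $1-O(\lambda^{-2})$.

Define the \emph{rise} of a sweep to be $U(\omega^{\rm end})$ minus the minimum of $U$ along the path. We bound its expectation from both sides.

\paragraph{The rise from below.}
By \eqref{eq:telescope}, the rise is the sum of the numbers $h_i$ for the increments of $U$. Suppose the state just before a move is $\omega\in B$. The functional $a^\omega$ stays feasible for the rest of the path. By \eqref{eq:facet} and $U(\omega)\le1$, this move contributes at least
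\begin{equation}\label{eq:step}
\min\Big(1,\ \min_{\omega'\text{ after the move}}a^\omega\cdot\big(x(\omega')-x(\omega)\big)\Big)_+-\frac1{n\lambda}.
\end{equation}
Let $\gamma_i^\omega(q)$ be the expected gains for $b=(a^\omega_je_j)_{j\in J(\omega)}$, with the order of sweep 3 used in $\gamma_3^\omega$. Moving coordinate $j$ changes $a^\omega\cdot x$ by $b_j$ in sweeps 1 and 2, and by $-R_jb_j$ in sweep 3.

Fix the order and a state $\omega\in B$ for which $\mathcal G$ holds. For each $j\in J(\omega)$, the state just before $j$'s turn equals $\omega$ with at least half the uniform probability of $\omega$. Given this, $j$ and the later elements of $J(\omega)$ are marked independently at rate $q$. Count the first term of \eqref{eq:step} as zero when $j$ is unmarked. Its conditional expectations, summed over $j\in J(\omega)$, give exactly the expected gain of the marked increments in this order. In sweep 1 this is $\gamma_1^\omega(q)$. In sweep 3 it is at least $\gamma_3^\omega(q)$, by (G3).

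In sweep 2, this expected gain depends on the order only through the relative order of $J(\omega)$, and its average is $\gamma_2^\omega(q)$. The event $\mathcal G$ depends only on the sequence of labels read along the order. Given $\omega$, these two are independent. For each sweep $i$ we conclude that
\begin{equation}\label{eq:below}
\E[\text{rise}]\ge\tfrac12\,\E_\omega\big[\mathbf 1_B\min(\Gamma,\gamma_i^\omega(q))\big]-O(1/\lambda),
\end{equation}
where $\omega$ is uniform.

\paragraph{The rise from above: sweeps 1 and 2.}
The means of $U(\omega^{\rm end})$ and $U(\omega^{\rm start})$ differ by $O(1/\lambda)$. It therefore suffices to bound the probability that $U$ falls below its starting value. This is impossible if the path starts in $A$.

Suppose the path starts outside $A$, at a balanced state with $\Phi<D/64$. Take $a$ with margin at least $1$ and cost arbitrarily close to $\Phi$. By \eqref{eq:scale}, $4a$ is feasible throughout. So $U$ stays equal to $2$ unless $a\cdot x$ falls by more than $1/2$. By Lemma~\ref{lem:descent}, $U$ falls with probability at most $64q\Phi$. If instead $\Phi\ge D/64$, then $64q\Phi\ge1$. By \eqref{eq:tail},
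\begin{equation}\label{eq:above12}
\E[\text{rise}]\le2\Pi_s(\lambda)+O(1/\lambda).
\end{equation}

\paragraph{The rise from above: sweep 3.}
We run the path backwards. At a cost of $O(1/\lambda)$, take $\omega=\omega^{\rm end}$ to be uniform. Each coordinate with label $1$ then moves from $z_j(1)$ to $z_j(0)$ independently with probability $q$. Except with probability $O(1/\lambda)$, the state $\omega$ is balanced and there are at most $D/6$ moves. In that case every $a$ with $\cost(a,\omega)\le D$ is feasible along the whole path. So $U=2$ at every point of the path outside the closed convex set
\[
A'=\{x:\ a\cdot x-h(a)\le2\text{ for all $a$ with }\cost(a,\omega)\le D\}.
\]
Since $U=0$ on $A$, a positive rise then requires one of two events.

The first is $x(\omega)\in A'\setminus A$. By \eqref{eq:scale}, it implies $\Phi(\omega)\ge D/20$. By \eqref{eq:tail}, its probability is at most $\Pi_s(\lambda)$.

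The second is that $x(\omega)\notin A'$ and the backward path meets $A'$. Condition on which coordinates have label $0$ and which have label $0'$ in $\omega$. This fixes $A'$, which depends only on $J(\omega)$. The remaining labels are independent and uniform on $\{1,1',\dots,s,s'\}$. Slice $A'$ at the fixed coordinates, and intersect the slice with the box spanned by the remaining ladders. If the result is empty, the event cannot occur.

Otherwise, subtract one from the remaining labels and order these coordinates in reverse sweep order. With the ladders $z_j(0),\dots,z_j(s)$, this is an instance of depth $s-1$ and size $n$. The backward path makes precisely the moves $e_j$ of this new instance, at rate $q$ and in index order. To enter its convex set, the path must lower every functional of margin at least $1$ by at least $1$. Lemma~\ref{lem:descent} and \eqref{eq:tail}, applied to the new instance, bound the probability by $\Pi_{s-1}(\lambda)$. Hence
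\begin{equation}\label{eq:above3}
\E[\text{rise}]\le2\Pi_s(\lambda)+2\Pi_{s-1}(\lambda)+O(1/\lambda).
\end{equation}

Now sum over the three sweeps and average over $q$ as in Lemma~\ref{lem:gain}, which applies by \eqref{eq:facet}. From \eqref{eq:below}, \eqref{eq:above12} and \eqref{eq:above3},
\[
\frac\Gamma4\Pr[B]\le6\Pi_s(\lambda)+2\Pi_{s-1}(\lambda)+O(1/\lambda).
\]
Since $\Gamma=4800$ and unbalanced states have probability $O(\lambda^{-2})$, this proves \eqref{eq:recursion}.

\paragraph{Solving the recursion.}
Define $c_0\in(0,1/2)$ by $(192\Lambda_1)^{c_0}=2$, and let
\[
K_s=\sup_{\lambda>0}\lambda^{c_0}\big(\pi_s(\lambda)-128^{-s}\big)_+ .
\]
This is finite because $\Phi\le2n$, and $K_0=0$. Integrating gives
\[
\Pi_s(\lambda)\le128^{-s}+4K_s(3\lambda)^{-c_0}.
\]
Substitute this in \eqref{eq:recursion}. The constant terms contribute $\frac{129}{200}128^{-s}\le128^{-s}$. For $\lambda$ below the absolute threshold in \eqref{eq:recursion}, use $\pi_s\le1$. We obtain
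\[
K_s\le\frac{K_s+K_{s-1}}{50}+O(1).
\]
By induction, $K_s$ is bounded by a constant $C_0$ that depends on neither $s$ nor $n$. \qed

\end{document}
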